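# On Hidden Subgradients and the Size of the Nonsmooth Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a limiting subgradient of a locally Lipschitz function on $\mathbf R^n$, $n\ge2$, *hidden* if it is not a limit of gradients at nearby smooth points, that is, if it lies outside the principal part studied by Qi and Tseng. We ask how large the nonsmooth set must be in order to hide a subgradient. We show that if a $k$-dimensional half-flat touches the limiting subdifferential at an isolated hidden subgradient on its edge, then the nonsmooth set has positive $k$-dimensional Hausdorff measure. Earlier bounds of this kind assume semiconcavity or a related condition. We then show that a Borel set can hide no boundary subgradient if and only if it is purely unrectifiable. For such a nonsmooth set, the limiting subdifferential is the principal part with some of its holes filled, and a semismooth function can fill only convex bodies. Finally, for weakly almost smooth functions of two variables with purely unrectifiable nonsmooth set, we determine all possible triples of principal part, B-subdifferential and limiting subdifferential. The first two can differ, which answers a question of Qi and Tseng.

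**Key Words.** Almost smooth function, limiting subdifferential, B-subdifferential, propagation of singularities, purely unrectifiable set.

**AMS Subject Classification.** 26B05, 28A75, 49J52, 49L25

## 1 Introduction

Many nonsmooth functions in optimization are smooth outside a very thin set. Qi and Tseng [18] called a locally Lipschitz function $f$ **weakly almost smooth** (weakly AS) if its smooth points are locally connected around each nonsmooth point. Following Klatte and Kummer [14], they considered the **principal part** $\partial_Pf(x)$, which consists of the limits of gradients at smooth points near $x$. It lies in the B-subdifferential $\partial_Bf(x)$, which lies in the limiting subdifferential $\partial f(x)$ of Mordukhovich [17]. They proved that $\partial_Pf=\partial_Bf$ if $f$ is weakly AS with isolated nonsmooth points. They asked whether this holds for all weakly AS functions, and what can be said about $\partial f$.

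We call the elements of $\partial f(x)\setminus\partial_Pf(x)$ **hidden**. For the Euclidean norm, a single nonsmooth point hides the interior of the unit ball, but none of its boundary. For $f(x_1,x_2)=|x_2|$, boundary subgradients are hidden, but the nonsmooth set is a line. This suggests the question studied here. *How large must the nonsmooth set be in order to hide a given part of the subdifferential?*

Two kinds of answer are known. By Clarke's theorem [8, Theorem 2.5.1], a Lebesgue null set cannot affect the convex hull of the limits of gradients. It can affect the limits themselves, as Buczolich's solution of Weil's gradient problem shows [7]; see also [12]. Finer bounds come from the theory of propagation of singularities. Albano and Cannarsa [1, Theorem 5.2], continuing [4], proved the following, which we state for semiconvex $f$. If $p$ is a boundary point of $\partial f(x)$ outside $\partial_Bf(x)$, and the normal cone at $p$ has dimension $\nu$, then the nondifferentiability set contains a Lipschitz image of positive $\nu$-dimensional density at $x$. Related results hold for distance functions [16] and for functions whose epigraph has positive reach [9]. All of these rely on one-sided curvature bounds, which weakly AS functions need not have.

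Our first contribution is a bound, in every dimension $k$, for arbitrary locally Lipschitz functions; see Theorem 1. It gives the positivity of measure in the Albano–Cannarsa theorem without semiconvexity, sometimes in a dimension larger than $\nu$. The connected singular pieces found in [1] need not exist in this generality; see Example 2. The bound also yields a maximum principle for $\partial f(x)$ whose case $k=n$ contains Clarke's theorem; see Corollary 1.

Our second contribution is an exact result for $k=1$. A Borel set can hide no boundary subgradient if and only if it is purely unrectifiable; see Theorem 2. If the nonsmooth set is purely unrectifiable, then $\partial f(x)$ is obtained from $\partial_Pf(x)$ by filling holes. If in addition $f$ is semismooth, then only convex bodies are filled and $\partial_Pf=\partial_Bf$; see Theorem 3.

Our third contribution is a converse. When $\partial f(x)$ is connected, Theorem 2 is the only restriction on the three nested sets; see Theorem 4. In the plane this gives a complete classification for weakly AS functions with purely unrectifiable nonsmooth set; see Corollary 2. Daniilidis, Deville and Tapia-García [10] realized every continuum with nonempty interior as a limiting subdifferential of a differentiable function. Here we prescribe three subdifferentials at once and also control the nonsmooth set.

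Throughout, $n\ge2$, and $f$ is locally Lipschitz on an open set $O\subseteq\mathbf R^n$. We write $\mathbf B_\varepsilon(x)$ for the open ball, bd for the boundary in $\mathbf R^n$, $\mathcal H^k$ for Hausdorff measure, and $|I|$ for the outer measure of $I\subseteq\mathbf R$. Let $F_f$ be the set of points where $f$ is differentiable. Let $X_f$ be the set of **smooth** points, near which $\nabla f$ exists and at which it is continuous, and let $N_f:=O\setminus X_f$. Then $f$ is weakly AS if, for each $x\in N_f$, the set $X_f\cap\mathbf B_\varepsilon(x)$ is nonempty and path connected for all small $\varepsilon$. For $X\subseteq F_f$, define
$$\partial_Xf(x):=\Big\{\lim_j\nabla f(x^j): x^j\to x,\ x^j\in X\Big\}.$$
The choices $X=X_f$ and $X=F_f$ give $\partial_Pf$ and $\partial_Bf$. The regular subdifferential $\hat\partial f(x)$ consists of all $p$ with $f(x+h)\ge f(x)+p^Th+o(\|h\|)$, and $\partial f(x)$ consists of the limits of $p^j\in\hat\partial f(x^j)$ as $x^j\to x$. The maps $\partial_Xf$ and $\partial f$ are locally bounded and have closed graphs. The Clarke subdifferential is $\partial_Cf=\operatorname{conv}\partial f=\operatorname{conv}\partial_Bf$. The function $f$ is **semismooth** if, at each $x$, it is directionally differentiable and
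$$f(x+h)-f(x)-p^Th=o(\|h\|)\quad\text{uniformly for }p\in\partial_Cf(x+h).$$

We use the following standard facts.

**F1** [19, Proposition 8.5]. Let $p\in\partial f(\bar x)$ and $\eta>0$. Every neighborhood of $\bar x$ contains a closed ball $D$, with center $x^0$, on which there is a $C^1$ function $\theta$ with $\|\nabla\theta-p\|<\eta$ and
$$\mu:=\min_{\operatorname{bd}D}(f-\theta)-(f-\theta)(x^0)>0.$$

**F2** [19, Theorem 10.1, Corollary 10.9]. If $g$ is locally Lipschitz and $f-g$ has a local minimum at $x$, then $\partial f(x)\cap\partial_Cg(x)\ne\emptyset$. If also $x\in F_f$, then $\nabla f(x)\in\partial_Cg(x)$.

**F3** [13, Chapter IV]. A compact totally disconnected set does not disconnect any open ball. Hence $f$ is weakly AS if $N_f$ is such a set.

## 2 Hidden Subgradients and Hausdorff Measure

The theorem below allows any $X\subseteq F_f$. It therefore bounds both the nonsmooth set and the nondifferentiability set.

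**Theorem 1** *Let $X\subseteq F_f$ and $\bar p\in\partial f(\bar x)\setminus\partial_Xf(\bar x)$. Suppose there are a $k$-dimensional subspace $L$ and a unit vector $e\in L$ such that $\bar p$ is an isolated point of*
$$\partial f(\bar x)\cap\{\bar p+h: h\in L,\ e^Th\ge0\}.\tag{1}$$
*Let $\mathbf B_\varepsilon(\bar x)\subseteq O$ and $E:=\mathbf B_\varepsilon(\bar x)\setminus X$. Then the following results hold.*

*(a) For every $k$-dimensional subspace sufficiently near $L$, the orthogonal projection of $E$ onto it is not $\mathcal H^k$-null. In particular, $\mathcal H^k(E)>0$.*

*(b) If $E$ is Borel and has $\sigma$-finite $\mathcal H^k$ measure, then it contains a $k$-rectifiable set of positive $\mathcal H^k$ measure.*

**Proof.** (a) Subtracting a linear function, we assume $\bar p=0$. Let $M:=L\cap e^\perp$, and let $\pi$ be the orthogonal projection onto $M$. For $a>0$, consider the cylinder and the part of its boundary given by
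$$C:=\{v+te: v\in M,\ \|v\|\le a,\ 0\le t\le a\},\qquad T:=\{v+te\in C:\|v\|=a\ \text{ or }\ t=a\}.$$
Fix $a$ so small that $C\cap\partial f(\bar x)=\{0\}$. Then
$$C\cap\partial_Xf(\bar x)=\emptyset,\qquad T\cap\partial f(\bar x)=\emptyset.\tag{2}$$
We use only (2) and $0\in\partial f(\bar x)$. These persist under small rotations of $(L,e)$, so it suffices to treat $L$ itself.

By (2), there are $\eta>0$ and a neighborhood $U\subseteq\mathbf B_\varepsilon(\bar x)$ of $\bar x$ such that
$$\operatorname{dist}(\nabla f(x),C)>\eta\quad\forall x\in U\cap X,\qquad \operatorname{dist}(\partial f(x),T)>\eta\quad\forall x\in U.\tag{3}$$
Take $D\subseteq U$, $x^0$, $\theta$, $\mu$ from F1 with $p=0$.

Suppose the projection of $E$ onto $L$ is null. By Fubini's theorem, there is $y\in M$ with $a\|\pi x^0-y\|<\mu/2$ such that
$$\{e^Tx: x\in E,\ \pi x=y\}$$
is null. (If $k=1$, take $y=0$.) Cover this set by an open set $I$ with $a|I|<\mu/2$, and define
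$$g(x):=a\,\big|I\cap(-\infty,e^Tx)\big|-a\|\pi x-y\|.$$
Then $\partial_Cg(x)\subseteq C$ for all $x$. Since $g(x^0)>-\mu/2$ and $g<\mu/2$, the function $f-\theta-g$ attains its minimum over $D$ at an interior point $x^*$.

If $x^*\in X$, then F2 gives $\nabla f(x^*)-\nabla\theta(x^*)\in C$, contradicting (3). Thus $x^*\in E$. There are now two cases. If $\pi x^*\ne y$, then every element of $\partial_Cg(x^*)$ has $M$-component of norm $a$. If $\pi x^*=y$, then $e^Tx^*\in I$, so every element has $e$-component equal to $a$. In both cases $\partial_Cg(x^*)\subseteq T$. By F2, $\partial f(x^*)$ meets $\nabla\theta(x^*)+T$, again contradicting (3).

(b) Otherwise $E$ is a countable union of purely $k$-unrectifiable Borel sets of finite measure. By the Besicovitch–Federer theorem [15, Theorem 18.1], almost every projection of such a set onto a $k$-dimensional subspace is null. This contradicts (a). $\square$

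**Corollary 1** *Let $X\subseteq F_f$ satisfy $\mathcal H^k(O\setminus X)=0$, where $1\le k\le n$. For each $x\in O$, the following results hold.*

*(a) The sets $\partial f(x)$ and $\partial_Xf(x)$ have the same intersection with every exposed face of $\partial_Cf(x)$ of dimension at most $n-k$.*

*(b) If $H\in C^2(\mathbf R^n)$ and $\nabla^2H$ has at least $k$ nonnegative eigenvalues at every point, then*
$$\max_{\partial f(x)}H=\max_{\partial_Xf(x)}H.$$

**Proof.** (a) Let the face be exposed by the unit vector $e$, and let $\bar p\in\partial f(x)$ lie in it. Choose a $k$-dimensional subspace $L\ni e$ orthogonal to the face. Then the set (1) is $\{\bar p\}$, so $\bar p\in\partial_Xf(x)$ by Theorem 1.

(b) Since $X$ is dense, $\partial_Xf(x)\neq\emptyset$. Suppose the left side is larger. This remains true after adding a small positive multiple of $\|\cdot\|^2$ to $H$. So we may assume that, at a maximizer $\bar p\in\partial f(x)\setminus\partial_Xf(x)$, the Hessian is positive definite on a $k$-dimensional subspace $L$. Choose a unit vector $e\in L$ such that the projection of $\nabla H(\bar p)$ onto $L$ is a nonnegative multiple of $e$. Then $H(\bar p+h)>H(\bar p)$ for all small nonzero $h\in L$ with $e^Th\ge0$. Thus $\bar p$ is isolated in (1), contradicting Theorem 1. $\square$

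To compare with [1], suppose $\partial f(x)$ is convex and its normal cone at $\bar p$ has dimension $\nu\ge1$. A relative interior vector of that cone exposes a face of dimension $d\le n-\nu$. If $\bar p\notin\partial_Bf(x)$, then part (a) shows that the nondifferentiability set has positive $\mathcal H^{n-d}$ measure near $x$. On the curved side of a solid cylinder in $\mathbf R^3$, for instance, $\nu=1$ while $n-d=2$.

Part (b), applied to $-f$ and $H(-\,\cdot)$, is a removability theorem. For $H$ as in (b), a locally Lipschitz function that satisfies $H(\nabla f)\le0$ classically outside an $\mathcal H^k$-null set is a viscosity subsolution. For $k=n$ this is the familiar result for convex $H$. If $N_f$ is a manifold of dimension $n-2$, as for several functions in [18], we can take $k=n-1$, so one negative eigenvalue is allowed.

The exponent $k$ is sharp.

**Example 1** Let $k<n$ and $f(x',x'')=\|x''\|$ on $\mathbf R^k\times\mathbf R^{n-k}$. Then $N_f$ has locally finite $\mathcal H^k$ measure. The set $\partial f(0)$ is an $(n-k)$-dimensional ball, and $\partial_Pf(0)$ is its relative boundary. With $X=X_f$, conclusion (a) fails, and so does conclusion (b) for $H(p)=-\|p''\|^2$.

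## 3 Purely Unrectifiable Nonsmooth Sets

A set is **purely unrectifiable** if it meets every Lipschitz curve in an $\mathcal H^1$-null set. Examples include all sets of zero length and the Koch curve. Purely unrectifiable Borel sets are Lebesgue null, by Fubini's theorem.

The set $N_f$ is always $\sigma$-compact. Indeed, it is the union of the relatively closed sets $O\setminus\operatorname{int}F_f$ and $\{x:\operatorname{diam}\partial_Bf(x)\ge1/j\}$, $j\ge1$.

We need a version of a known approximation lemma, due in various forms to Alberti, Csörnyei and Preiss [2], Bate [5], and Aliaga, Gartland, Petitjean and Procházka [3]. A proof is given in Section 5.

**Lemma 1** *Let $E$ be $\sigma$-compact and purely unrectifiable. Let $\ell$ be 1-Lipschitz on a closed ball $D$, and let $0<\tau<1$. There is $\varphi:D\to[0,\tau]$ such that $\ell-\varphi$ is 1-Lipschitz on $D$ and locally $\tau$-Lipschitz on a neighborhood of $E\cap D$ in $D$.*

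Thus, if $\ell$ is $C^1$ near $x\in\operatorname{int}D$, the elements of $\partial_C\varphi(x)$ have norm at most 2. If also $x\in E$, they lie within $\tau$ of $\nabla\ell(x)$.

**Theorem 2** *For a Borel set $E\subseteq O$, the following are equivalent.*

*(a) $E$ is purely unrectifiable.*

*(b) Every locally Lipschitz function $f$ on $O$ with $N_f\subseteq E$ satisfies*
$$\operatorname{bd}\partial f(x)\subseteq\partial_Pf(x)\qquad\forall x\in O.\tag{4}$$

*If (a) fails, then (4) fails for some weakly AS function with $N_f\subseteq E$, even with $\partial_Bf$ in place of $\partial_Pf$.*

Inclusion (4) says that $\partial f(x)$ is the union of $\partial_Pf(x)$ and some bounded components of its complement. In particular, all three subdifferentials coincide if that complement is connected.

The last assertion of the theorem rests on the following example.

**Example 2** Let $K\subset\mathbf R$ be compact, nowhere dense, and of positive measure. Let $\zeta\ge0$ be a $C^\infty$ function that vanishes exactly on $K$ and satisfies $|\zeta'|\le1/4$. Let $g$ be a primitive of the indicator function of $\mathbf R\setminus K$. For $(t,y)\in\mathbf R\times\mathbf R^{n-1}$, define
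$$\rho:=\sqrt{\|y\|^2+\zeta(t)^2},\qquad f(t,y):=2\rho+\frac12\int_{-1}^1g(t+\rho s)\,ds.$$
Then $f$ is Lipschitz and $f(t,y)\ge g(t)+\rho$, with equality on $K\times\{0\}$. So $f$ is not differentiable at any point of $K\times\{0\}$. Elsewhere $f$ is $C^1$, and
$$\nabla f=(\alpha,0)+\beta\nabla\rho,\qquad \alpha=\tfrac12\int_{-1}^1g'(t+\rho s)\,ds\in[0,1],\quad\beta=2+\tfrac12\int_{-1}^1sg'(t+\rho s)\,ds\in[1,3].$$
By F3, $f$ is weakly AS.

If $\|y\|\ge\zeta(t)$, then $\|\nabla_yf\|\ge1/\sqrt2$. If $\|y\|<\zeta(t)$, then $\rho<\operatorname{dist}(t,K)$, so $\alpha=1$, $\beta=2$ and $\nabla_tf\ge1/2$. Thus $\|\nabla f\|\ge1/2$ on $F_f$. Also, $\nabla_tf\ge-3|\zeta'(t)|$ on $F_f$, and $\zeta'=0$ on $K$.

Let $\bar t$ be a density point of $K$, and let $\bar x=(\bar t,0)$. Then $g'(\bar t)=0$, so $0\in\hat\partial f(\bar x)$. On the other hand,
$$0\notin\partial_Bf(\bar x),\qquad \partial f(\bar x)\subseteq\operatorname{conv}\partial_Bf(\bar x)\subseteq\{p:p_1\ge0\}.$$
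Hence $0\in\operatorname{bd}\partial f(\bar x)\setminus\partial_Bf(\bar x)$. Notice that Theorem 1 applies with $k=1$, although $N_f$ contains no arc.

**Proof of Theorem 2.** Assume (a). Suppose (4) fails at $\bar x$. After subtracting a linear function, $0\in\operatorname{bd}\partial f(\bar x)\setminus\partial_Pf(\bar x)$. Choose a unit vector $e$ and $a>0$ with $ae\notin\partial f(\bar x)$ and $4a<\operatorname{dist}(0,\partial_Pf(\bar x))$. There are $\eta\in(0,a)$ and a neighborhood $U$ of $\bar x$ such that
$$\|\nabla f(x)\|>3a\quad\forall x\in U\cap X_f,\qquad\operatorname{dist}(ae,\partial f(x))>2\eta\quad\forall x\in U.\tag{5}$$
Take $D\subseteq U$, $\theta$, $\mu$ from F1 with $p=0$. Apply Lemma 1 to $N_f$ and $\ell(x)=e^Tx$, with $a\tau<\min\{\mu,\eta\}$. Then $f-\theta-a\varphi$ has an interior minimizer $x^*$ in $D$. By F2, there is
$$p\in\partial f(x^*)\cap\big(\nabla\theta(x^*)+a\,\partial_C\varphi(x^*)\big).$$
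If $x^*\in X_f$, then $p=\nabla f(x^*)$ and $\|p\|<3a$. If $x^*\in N_f$, then $\|p-ae\|<2\eta$. Both contradict (5). This proves (b).

Suppose (a) fails. Then $E$ meets a $C^1$ curve in positive length [15, Chapter 15]. After a rotation, $E$ contains $\{(t,c(t)):t\in K\}$, where $c:\mathbf R\to\mathbf R^{n-1}$ is $C^1$ and $K$ is as in Example 2. Compose the function of that example with the diffeomorphism $(t,y)\mapsto(t,y-c(t))$, and restrict it to $O$. This transforms all the subdifferentials at a point by one invertible linear map, so (4) still fails with $\partial_Bf$ in place of $\partial_Pf$. The new function is weakly AS by F3. $\square$

Semismoothness restricts the holes that can be filled.

**Theorem 3** *Let $f$ be semismooth, with $N_f$ purely unrectifiable. For each $x\in O$, the following results hold.*

*(a) $\partial_Pf(x)=\partial_Bf(x)$.*

*(b) Every hidden subgradient at $x$ is an interior point of a compact convex set $C\subseteq\partial f(x)$ with $\operatorname{bd}C\subseteq\partial_Pf(x)$.*

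**Proof.** We first show that
$$\operatorname{bd}\hat\partial f(x)\subseteq\partial_Pf(x)\qquad\forall x\in O.\tag{6}$$
We may assume $x=0$, $f(0)=0$, and that the boundary point is $0$. Then the continuous function $f'(0;\cdot)$ is nonnegative and vanishes at some unit vector $d$.

Fix $a>0$. For small $r>0$, apply Lemma 1 to $N_f$ on $\operatorname{cl}\mathbf B_{4r}(0)$, with $\ell(z)=\|z\|$ and $\tau=r^2\le1/4$. Let
$$g(z):=a\varphi(z)-\frac a{8r}(\|z\|-2r)^2,$$
and minimize $f-g$ over $r\le\|z\|\le3r$. On this annulus $f\ge-o(r)$. The value of $f-g$ is $o(r)$ at $2rd$, and at least $ar/8-o(r)$ on the boundary. So there is an interior minimizer $z_r$, and $f(z_r)=o(r)$.

By F2, there is $p\in\partial f(z_r)\cap\partial_Cg(z_r)$, and $\|p\|\le3a$. Semismoothness gives $p^Tz_r=o(r)$. If $z_r\in N_f$, however, then
$$p^Tz_r\ge(a-a/4-a/4)\|z_r\|\ge ar/2.$$
Thus, for small $r$, we have $z_r\in X_f$ and $\|\nabla f(z_r)\|\le3a$. Letting $r\to0$ and then $a\to0$ proves (6).

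(a) If $z\in F_f$, then $\hat\partial f(z)=\{\nabla f(z)\}$, so $\nabla f(z)\in\partial_Pf(z)$ by (6). Since $\partial_Pf$ has closed graph, (a) follows.

(b) Let the hidden subgradient be $p=\lim p^j$, with $p^j\in C_j:=\hat\partial f(x^j)$ and $x^j\to x$. Along a subsequence, the compact convex sets $C_j$ converge in the Hausdorff metric to a convex set $C$ with $p\in C\subseteq\partial f(x)$. Each point of $\operatorname{bd}C$ is a limit of points of $\operatorname{bd}C_j$. So $\operatorname{bd}C\subseteq\partial_Pf(x)$ by (6), and hence $p\in\operatorname{int}C$. $\square$

For example, if $n=2$ and $\partial_Pf(x)$ is a nonconvex Jordan curve, then a function as in Theorem 3 has no hidden subgradient at $x$. The next section shows that, without semismoothness, the whole inside of the curve can be hidden.

## 4 Almost Smooth Functions with Prescribed Subdifferentials

We begin with an explicit negative answer to the question of Qi and Tseng.

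**Example 3** The function $u(x)=\sum_i\cos x_i$ has nondegenerate critical points, which form the lattice $\pi\mathbf Z^n$. Choose a $C^\infty$ function $\lambda$ on $(0,\infty)$ with $\lambda'>0$, $\lambda(r)=\sqrt r$ near $0$, and $\lambda(r)=r$ for $r\ge1$. Define a homeomorphism $\Phi$ that fixes the lattice by
$$\Phi(c+z)=c+\lambda(\|z\|)\,z/\|z\|\qquad(c\in\pi\mathbf Z^n,\ 0<\|z\|<1),$$
and by the identity elsewhere. At a small distance $r$ from the lattice, $\|\nabla u(\Phi)\|$ is of order $\sqrt r$, and all singular values of the Jacobian of $\Phi$ are of order $1/\sqrt r$. Hence $g:=u\circ\Phi$ is periodic and Lipschitz, and $\|\nabla g\|$ is bounded away from $0$ off the lattice. At lattice points $g$ is not differentiable, as restriction to a coordinate line shows.

Let $f(x):=\|x\|^2g(x/\|x\|^2)$ and $f(0):=0$. At its smooth points,
$$\nabla f(x)=2g(x/\|x\|^2)\,x+\Big(I-\frac{2xx^T}{\|x\|^2}\Big)\nabla g(x/\|x\|^2),$$
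and the matrix is orthogonal. So $f$ is locally Lipschitz and $0\notin\partial_Pf(0)$. But $\nabla f(0)=0$, so $\partial_Bf(0)=\partial_Pf(0)\cup\{0\}$. The set $N_f$ consists of a convergent sequence and its limit, so $f$ is weakly AS.

In this example $0$ is an isolated element of $\partial_Bf(0)$. Thus the assertion in [18, Theorem 3] that there are no isolated elements needs correction. The argument given there applies to $\partial_Pf$, when this set has more than one element. Much more than one extra point is possible.

**Theorem 4** *Let $P,Q,Z\subset\mathbf R^n$ be nonempty compact sets, with $Z$ connected and*
$$\operatorname{bd}Z\subseteq P\subseteq Q\subseteq Z.\tag{7}$$

*(a) There is a Lipschitz function $f$ on $\mathbf R^n$, with $N_f$ compact and purely unrectifiable, such that*
$$\partial_Pf(0)=P,\qquad\partial_Bf(0)=Q,\qquad\partial f(0)=Z.$$

*(b) If every component of $Z\setminus P$ is homeomorphic to $\mathbf R^n$, then $N_f$ can also be taken totally disconnected, so that $f$ is weakly AS.*

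**Corollary 2** *Nonempty compact sets $P,Q,Z\subset\mathbf R^2$ are the principal part, B-subdifferential and limiting subdifferential at one point of some weakly AS function with purely unrectifiable nonsmooth set if and only if $P$ is connected and (7) holds.*

**Proof.** Inclusion (7) is necessary by Theorem 2. At a smooth point $P$ is a singleton. At a nonsmooth point $x$, it is the decreasing intersection of the continua $\operatorname{cl}\nabla f(X_f\cap\mathbf B_\varepsilon(x))$ as $\varepsilon\downarrow0$, and so is connected.

Conversely, by (7), $Z$ is the union of $P$ and some bounded components of $\mathbf R^2\setminus P$. Since $P$ is connected, $Z$ is connected, and these components are simply connected. They are therefore homeomorphic to $\mathbf R^2$, and Theorem 4(b) applies. $\square$

For $n\ge3$, we do not know which connected sets $P$ permit the hypothesis in (b) to be dropped, so the classification of weakly AS functions is complete only in the plane. The rest of this section proves Theorem 4.

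### 4.1 Reduction to a Single Block

If $Z$ is a point, a linear function suffices. Assume $\Delta:=\operatorname{diam}Z>0$, and fix $p^0\in P$.

**Proposition 1** *For each $\varepsilon>0$, there is a Lipschitz function $u$, with all limiting subgradients within $\varepsilon$ of $Z$, such that:*

*(i) $u(x)-(p^0)^Tx$ has compact support in $\mathbf B_1(0)$;*

*(ii) $N_u$ is compact and purely unrectifiable, and in case (b) it is totally disconnected;*

*(iii) the sets $\nabla u(X_u)$, $\nabla u(F_u)$ and $\bigcup_x\hat\partial u(x)$ are within Hausdorff distance $3\varepsilon$ of $P$, $Q$ and $Z$, respectively.*

**Proof of Theorem 4.** Let $w_j(x):=u(x)-(p^0)^Tx$, where $u$ is given by Proposition 1 with $\varepsilon=1/j$. Let $a^j:=(2^{-j},0,\dots,0)$ and $r_j:=4^{-j-1}$. Define
$$f(x):=(p^0)^Tx+\sum_{j\ge1}r_j\,w_j\big((x-a^j)/r_j\big).$$
The summands have disjoint supports and a common Lipschitz constant. So $f$ is Lipschitz and $f(x)=(p^0)^Tx+O(\|x\|^2)$. In particular, $\hat\partial f(0)=\{\nabla f(0)\}=\{p^0\}$. By (iii), the three subdifferentials at $0$ are $P$, $Q$ and $Z$. The set $N_f$ consists of $0$ and disjoint small copies of the sets in (ii) converging to $0$, so it has the required properties. $\square$

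### 4.2 Two Modifications

Fix $\varepsilon>0$, and let $V:=\{p:\operatorname{dist}(p,Z)<\varepsilon\}$. By (7), $Z\setminus P$ is open and has its boundary in $P$. Choose a compact set $K$ with
$$\{p\in Z:\operatorname{dist}(p,P)\ge\varepsilon\}\subseteq K\subseteq Z\setminus P.$$
Every point of $V\setminus K$ is then within $\varepsilon$ of $P$. In case (b), we identify each component of $Z\setminus P$ with $\mathbf R^n$ by a homeomorphism, and take $K$ to be a union of closed balls $K_1,\dots,K_m$ in distinct components. Choose $\gamma\in(0,\varepsilon]$ with $\operatorname{dist}(K,P)\ge\gamma$.

Call $u\in C^\infty(\mathbf R^n)$ **admissible** if $\nabla u$ takes values in $V$ and $u$ satisfies Proposition 1(i). Then
$$A(u):=\{x:\nabla u(x)\in K\}$$
is a compact subset of $\mathbf B_1(0)$. Our aim is to make this set thin.

Fix a finite set $S$, and let $\omega(x):=\min\{1,\operatorname{dist}(x,S)^2\}$, with $\omega\equiv1$ if $S=\emptyset$. In the next two lemmas, $u$ is admissible, $G$ is open with $A(u)\subseteq G\subseteq\mathbf B_1(0)$, and $\eta>0$. A **modification** of $u$ is an admissible function $\tilde u$ such that $\tilde u-u$ has compact support in $G\setminus S$ and $|\tilde u-u|\le\eta\,\omega$.

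The first lemma uses lamination, the basic step of convex integration.

**Lemma 2** *There are $\kappa,\Lambda>0$, depending only on $n,\gamma,\Delta$, with the following property. For any orthonormal basis $e_1,\dots,e_n$, there are a modification $\tilde u$, a number $\delta\in(0,\eta)$, and an open set $I\subset\mathbf R$ with $|I|<\eta$, such that each $x\in A(\tilde u)$ with $\operatorname{dist}(x,S)\ge\eta$ satisfies:*

*(i) $e_i^Tx\in I$ for some $i$;*

*(ii) $\mathbf B_{\Lambda\delta}(x)$ contains a closed segment on which the uniform distance from $\tilde u$ to every affine function is at least $\kappa\delta$.*

**Proof.** Tile $\mathbf R^n$ by closed cubes with edges parallel to the basis. Take them of diameter less than $\eta$, and so small that $\nabla u$ varies by at most $\gamma/10$ on each, and those meeting $A(u)$ lie in $G$. We change $u$ only in the finitely many cubes that meet $A(u)$ but not $S$.

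Let $W$ be such a cube, and choose $q\in K\cap\nabla u(W)$. Let $q+t_+e_1$ and $q-t_-e_1$ be the first points of $P$ on the rays from $q$ in the directions $\pm e_1$. The segment between them lies in $Z$, and $\gamma\le t_\pm\le\Delta$. The 1-periodic sawtooth with slopes $t_+$ and $-t_-$ and minimum $0$ has height
$$t_+t_-/(t_++t_-)\in[\gamma/2,\Delta].$$
Let $\sigma$ be a fine mollification of it. Then $0\le\sigma\le\Delta$, its oscillation is at least $\gamma/3$, and $-t_-\le\sigma'\le t_+$. Moreover, $\sigma'\in\{t_+,-t_-\}$ outside an arbitrarily small fraction of each period.

Let $M:=20\Delta/\gamma$. For small $\delta$, let $W'$ be the set of points of $W$ at distance at least $M\delta$ from $\operatorname{bd}W$. Choose a $C^\infty$ cutoff $\chi$, supported in $\operatorname{int}W$, with $0\le\chi\le1$, $\chi=1$ on $W'$, and $\|\nabla\chi\|\le2/(M\delta)$. On $W$, define
$$\tilde u(x):=u(x)+\delta\,\chi(x)\,\sigma(e_1^Tx/\delta).$$
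Then
$$\big\|\nabla\tilde u(x)-q-\chi(x)\sigma'(e_1^Tx/\delta)\,e_1\big\|\le\gamma/10+2\Delta/M=\gamma/5.$$
Hence $\nabla\tilde u\in V$, and $\tilde u$ is a modification when $\delta$ is small.

If $x\in W'$ and $\sigma'(e_1^Tx/\delta)\in\{t_+,-t_-\}$, then $\nabla\tilde u(x)$ is within $\gamma/5$ of $P$, so $x\notin A(\tilde u)$. Every other point of $W$ has some coordinate $e_i^Tx$ in a set whose measure we can make arbitrarily small, by decreasing $\delta$ and refining the mollification. Each $x\in A(\tilde u)$ with $\operatorname{dist}(x,S)\ge\eta$ lies in one of the changed cubes. This gives (i).

Let $\Lambda:=M\sqrt n+3$. For small $\delta$ and any $x\in W$, the set $W'\cap\mathbf B_{\Lambda\delta}(x)$ contains a segment of length $\delta$, parallel to $e_1$, joining two consecutive minima of the added term. At the intervening maximum, $\tilde u$ exceeds its chord by at least $(\gamma/3-\gamma/10)\delta>\gamma\delta/5$. This gives (ii) with $\kappa=\gamma/10$. $\square$

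The second lemma moves the gradient along a homotopy in small steps, in the spirit of holonomic approximation [11].

**Lemma 3** *In case (b), let $\Gamma$ be a compact purely unrectifiable set disjoint from $S$. There is a modification $\tilde u$ with $A(\tilde u)\cap\Gamma=\emptyset$.*

**Proof.** We first note a consequence of Lemma 1. Let $v$ be a continuous vector field with compact support in an open set $\Omega$ and $\|v\|\le b$, and let $\tau>0$. Then there is a $C^\infty$ function $w$, with compact support in $\Omega$, such that
$$|w|\le\tau,\qquad\|\nabla w\|\le2nb+\tau,\qquad\|\nabla w-v\|\le\tau\ \text{ on }\Gamma.\tag{8}$$
By approximation, it suffices to treat smooth $v$. Take $w=\sum_iv_i\varphi_i$, where $\varphi_i$ is a fine mollification of the function given by Lemma 1 for $\ell(x)=x_i$, on a large ball and with a sufficiently small tolerance. Then (8) follows from the product rule.

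The set $\nabla u(\Gamma)$ is Lebesgue null, so we can choose $z_i\in\operatorname{int}K_i\setminus\nabla u(\Gamma)$. In the chosen coordinates, enlarge each $K_i$ slightly to a concentric closed ball $K_i'$ whose preimage under $\nabla u$ still lies in $G$. Push $K_i'\setminus\{z_i\}$ to $\operatorname{bd}K_i'$ along the rays from $z_i$, leaving all points outside these balls fixed. Composing with $\nabla u$ gives a homotopy $p_t:\Gamma\to V$, $0\le t\le1$, with
$$p_0=\nabla u,\qquad p_1(\Gamma)\cap K=\emptyset.$$
It is stationary outside a compact set $\Gamma'\subseteq\Gamma\cap G$.

Choose $\beta>0$ such that $\operatorname{dist}(p_t(x),\mathbf R^n\setminus V)>2\beta$ and $\operatorname{dist}(p_1(x),K)>\beta$ for all $t$ and all $x\in\Gamma$. Choose $N$ such that
$$\|p_{(l+1)/N}-p_{l/N}\|\le\beta/(4n)\quad\text{on }\Gamma,\qquad 0\le l<N.$$
Choose $\omega_0>0$ with $\omega>\omega_0$ on $\Gamma$, and $\tau>0$ with $N\tau\le\min\{\beta/2,\eta\omega_0\}$.

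Starting with $u_0=u$, suppose $u_l$ is admissible and $\|\nabla u_l-p_{l/N}\|\le l\tau$ on $\Gamma$. The open set
$$\Omega:=\{x\in G:\omega(x)>\omega_0,\ \operatorname{dist}(\nabla u_l(x),\mathbf R^n\setminus V)>\beta\}$$
contains $\Gamma'$. So $p_{(l+1)/N}-p_{l/N}$ extends to a continuous field with compact support in $\Omega$ and the same bound. Let $u_{l+1}:=u_l+w$, with $w$ from (8). Since $\|\nabla w\|\le\beta$, the function $u_{l+1}$ is admissible, and the error on $\Gamma$ is at most $(l+1)\tau$. Then $\tilde u:=u_N$ is the required modification. $\square$

### 4.3 Proof of Proposition 1

**The initial function.** Choose a finite set $Y\subseteq Z$ such that $Y\cap P$, $Y\cap Q$ and $Y$ are $\varepsilon$-dense in $P$, $Q$ and $Z$. There is an admissible $u_0$ such that, for each $q\in Y$, the function $u_0(x)-q^Tx$ is constant near some point $a_q\in\mathbf B_1(0)$ and has a strict local minimum at another point.

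To see this, we use nested bumps; compare [6]. Fix a cutoff $\chi$ supported in $\mathbf B_1(0)$ and equal to 1 near $0$. If a function has constant gradient $p$ on $\mathbf B_r(a)$, then adding
$$\chi((x-a)/r)\,(p'-p)^T(x-a)$$
makes its gradient equal to $p'$ near $a$. The gradient changes everywhere by at most a fixed multiple of $\|p'-p\|$. Since $Z$ is connected, $p^0$ is joined to each $q\in Y$ by finite chains in $Z$ with arbitrarily short steps. Starting from $(p^0)^Tx$, follow such a chain in two balls for each $q$, all the balls being disjoint. In the second ball, add a small positive quadratic, cut off near the center.

Let $S:=\{a_q:q\in Y\cap Q\cap\operatorname{int}K\}$. Choose an open set $G_0\supseteq A(u_0)$ whose closure lies in $\mathbf B_1(0)$ and misses the points $a_q$ with $q\in Y\cap P$. Choose $\eta_0>0$ so small that, for every continuous $u$ with $|u-u_0|\le2\eta_0$ and every $q\in Y$, the function $u(x)-q^Tx$ has a local minimum.

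**The iteration.** We first treat case (a). List a countable dense set of orthonormal bases so that each occurs infinitely often. Given $u_j$, $G_j$ and $\eta_j$, apply Lemma 2 with the $j$th basis to obtain $u_{j+1}$, $\delta_j$ and $I_j$. Then $A(u_{j+1})\subseteq G_j$. Conditions (i) and (ii) of that lemma are open in $x$. So there is an open set $G_{j+1}$ with
$$A(u_{j+1})\subseteq G_{j+1},\qquad\operatorname{cl}G_{j+1}\subseteq G_j,$$
all of whose points either satisfy (i) and (ii) or have $\operatorname{dist}(x,S)<\eta_j$. Set
$$\eta_{j+1}:=\min\{\eta_j/2,\ \kappa\delta_j/4\}.$$

The functions $u_j$ are uniformly Lipschitz and converge uniformly to a function $u$. Let $E:=\bigcap_jG_j=\bigcap_j\operatorname{cl}G_j$, a compact set. Near any point outside $E$, the function $u$ equals some $u_j$, and its gradient lies in $V\setminus K$.

**The set $E$ is purely unrectifiable.** The set $I_\infty:=\limsup_jI_j$ is null. For each listed basis, every $x\in E\setminus S$ has some coordinate in $I_\infty$. Let $c$ be a Lipschitz curve. A real Lipschitz function has derivative zero almost everywhere on the preimage of a null set. Hence, for almost every $t\in c^{-1}(E\setminus S)$, the vector $c'(t)$ is orthogonal to some vector of each listed basis. By density, $c'(t)=0$. Thus $E$ meets the curve in zero length.

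**Differentiability on $E$.** Let $x\in E\setminus S$. For all large $j$, condition (ii) of Lemma 2 holds at $x$ for $u_{j+1}$, while
$$|u-u_{j+1}|\le2\eta_{j+1}\le\kappa\delta_j/2.$$
So $u$ differs from every affine function by at least $\kappa\delta_j/2$ somewhere in $\mathbf B_{\Lambda\delta_j}(x)$. Hence $u$ is not differentiable at $x$.

Let $x=a_q\in S$. Then $x\in A(u_j)$ for all $j$, so $x\in E$. Since $|u-u_0|\le2\eta_0\omega$, we have $\nabla u(x)=q\in\operatorname{int}K$. The complement of $E$ is dense and carries gradients outside $K$, so $u$ is not smooth at $x$. Thus
$$N_u=E,\qquad F_u=X_u\cup S.$$

**The three ranges.** We have
$$Y\cap P\subseteq\nabla u(X_u)\subseteq V\setminus K,\qquad\nabla u(S)=Y\cap Q\cap\operatorname{int}K.$$
Points of $Y\cap Q$ outside $\operatorname{int}K$ are within $\varepsilon$ of $P$. This proves the first two estimates in (iii).

By the choice of $\eta_0$, every $q\in Y$ is a regular subgradient of $u$ somewhere. Conversely, let $p\in\partial u(x)$, and take $D$ and $\theta$ from F1. For large $j$, the function $u_j-\theta$ has an interior minimizer in $D$, where $\nabla\theta=\nabla u_j\in V$. Since $\eta$ in F1 is arbitrary, $p\in\operatorname{cl}V$. This proves the proposition in case (a).

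**Case (b).** We need a nonempty bounded open set $\Omega_*$ with purely unrectifiable boundary. In the plane, the Koch snowflake is one. In general, apply case (a) to
$$Z=\{1\le\|p\|\le2\},\qquad P=Q=\operatorname{bd}Z,\qquad\|p^0\|=2,\qquad\varepsilon=1/10.$$
For the resulting function $u$, the set $\Omega_*:=\{x\in X_u:\|\nabla u(x)\|<3/2\}$ is nonempty, bounded and open, with boundary in $N_u$.

Return to the given sets. For each $j\ge1$, cover $\operatorname{cl}\mathbf B_1(0)$ by finitely many translates of a dilate of $\Omega_*$ of diameter less than $1/j$. Since $\operatorname{bd}\Omega_*$ is null, we can arrange that their boundaries miss $S$. Let $\Gamma_j$ be the union of these boundaries.

Now repeat the iteration, with the following extra step after the $j$th use of Lemma 2. Apply Lemma 3 to $\Gamma_j$, choose the next open set as before but disjoint from $\Gamma_j$, and halve the tolerance. All the preceding estimates remain valid, and $E$ now misses every $\Gamma_j$. A connected subset of $E$ therefore lies in one member of the $j$th cover, and has diameter less than $1/j$, for every $j$. So $E$ is totally disconnected. $\square$

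## 5 Appendix

We prove Lemma 1, following the method of [3, 5]. Write $E\cap D=\bigcup_{j\ge1}K_j$ with $K_j$ compact, and let $\Lambda:=\operatorname{diam}D/\tau$.

For each $j$, there is an open set $G_j\supseteq K_j$ such that
$$|\ell(\Gamma\cap G_j)|\le2^{-j}\tau$$
for the image $\Gamma$ of every curve in $D$ of length at most $\Lambda$. Otherwise there are such curves $\Gamma_m$ that violate the bound for the $(1/m)$-neighborhood of $K_j$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz curve $\Gamma$. The compact set $\ell(\Gamma\cap K_j)$ is null, so it has an open neighborhood of measure less than $2^{-j}\tau$. For large $m$ in the subsequence, this neighborhood contains
$$\ell\big(\Gamma_m\cap\{\operatorname{dist}(\cdot,K_j)<1/m\}\big),$$
a contradiction.

Let $G:=\bigcup_jG_j$. Let $w:=\tau$ on $G$ and $w:=1$ elsewhere, and define
$$g(x):=\inf\Big\{\ell(c(0))+\int_cw\,ds\ :\ c:[0,1]\to D\text{ Lipschitz},\ c(1)=x\Big\}.$$
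Appending segments shows that $g$ is 1-Lipschitz on $D$ and locally $\tau$-Lipschitz on $G\cap D$. Constant curves give $g\le\ell$.

If $c$ has length greater than $\Lambda$, then $\int_cw\,ds\ge\operatorname{diam}D\ge\ell(x)-\ell(c(0))$. Otherwise its image $\Gamma$ satisfies
$$\ell(x)-\ell(c(0))\le|\ell(\Gamma)|\le\tau+\mathcal H^1(\Gamma\setminus G)\le\tau+\int_cw\,ds.$$
Hence $g\ge\ell-\tau$, and $\varphi:=\ell-g$ has the required properties. $\square$
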